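\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\hl}{\hat{\boldsymbol{\ell}}}
\newcommand{\Eb}{\mathcal{E}_{\beta}}

\begin{document}

\title[Discretization error in functional portfolio optimization]{A short proof of the discretization error bound in functional portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short and self-contained proof of the theorem of Campbell and Wong on the discretization error in rank-based functional portfolio optimization. As in their theorem, the generating functions are exponentially concave and $\beta$-smooth, and there is no regularization or additional constraint set. The main idea is to interpolate the discrete slopes linearly and multiply the result by a constant slightly less than one. This bounds the error in the optimal value by an explicit multiple of the mesh size $\delta$, for every sufficiently fine partition of $[0,1]$ containing $\frac12$. The original bound is of order $\delta^{\alpha}$, $0<\alpha<1$, and requires almost uniform partitions. An example shows that the order $\delta$ cannot be improved in general.
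\end{abstract}

\keywords{stochastic portfolio theory, functionally generated portfolio, exponentially concave function, convex optimization, discretization error}


\maketitle

\section{Introduction}\label{sec:intro}

In stochastic portfolio theory, founded by Fernholz \cite{F02}, a trading strategy can be built from a single function of the market weights. When this generating function is exponentially concave, meaning that its exponential is concave, the portfolio is long-only and gains from market volatility; see \cite{PW16}. Optimization over such functions has been studied as a shape-constrained estimation problem \cite{W15}, in connection with universal portfolios \cite{CSW19}, and under a robust growth criterion \cite{IL22}.

Campbell and Wong \cite{CW22} obtained a numerically tractable problem by taking generating functions $\frac1n\sum_{k=1}^n\ell(p_k)$, where $\ell$ is exponentially concave on $[0,1]$ and $\ell'$ is $\beta$-Lipschitz. They discretize $\ell$ over a partition containing $\frac12$, with largest gap $\delta$ and smallest gap $\underline{\delta}$. Given a distribution $\gamma$ of market data, their main theorem \cite[Theorem 4.7]{CW22} compares the optimal value $J(\gamma)$ with the value $\hat J(\bl^*;\gamma)$ of a discrete optimizer, in the absence of regularization and additional constraints. It states that for $0<\alpha<1$ and $M>0$,
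\begin{equation}\label{eqn:CW}
|J(\gamma)-\hat J(\bl^*;\gamma)|\le K'\underline{\delta}^{\alpha}
\quad\text{whenever}\quad
\delta-\underline{\delta}\le M\underline{\delta}^3
\ \text{ and }\ \underline{\delta}<\delta_{0,\alpha}.
\end{equation}
Here $K'=K'(\beta,M,n)$ and $\delta_{0,\alpha}=\delta_{0,\alpha}(\beta,M,n)>0$, the two weights in the objective being regarded as fixed. The difficulty is to turn a feasible vector into a feasible function. In \cite[Proposition 4.5]{CW22} this is done by exponentiating the vector, rounding the corners of the resulting broken line, adding $\underline{\delta}^{\alpha}$ and taking the logarithm. Exponential concavity is then automatic, but the Lipschitz bound and the approximation error take nine auxiliary lemmas to verify. We are not aware of another proof. (The existence and stability theorems of \cite{CW22} are separate results, which we neither use nor revisit.)

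In this paper we treat the two constraints in the opposite order. Together they read
\[
(\ell')^2\le-\ell''\le\beta .
\]
If we define $\ell'$ by interpolating the discrete slopes linearly between the midpoints of the cells, the second inequality holds exactly, on any partition. The first holds up to a factor $1+O(\delta)$. Its left side is quadratic in $\ell$ and its right side is linear, so multiplying $\ell$ by a constant $1-O(\delta)$ restores it. This argument (Proposition \ref{prop:construction}) replaces the construction of \cite{CW22} and all nine lemmas. It also gives more than \eqref{eqn:CW}: in Theorem \ref{thm:main} the exponent is $1$, the partition need not be almost uniform, and the constant is polynomial in $\sqrt\beta$.

The outer scheme of the proof, which compares the two feasible sets in both directions and then perturbs the objective, is that of \cite{CW22}. Our Lemmas \ref{lem:class}, \ref{lem:return}, \ref{lem:perturbation} and \ref{lem:sampling} are versions of their Lemmas A.2, 2.12, 4.6 and 4.3, and we prove them in full. The smoothing step is classical: on a uniform grid, away from the endpoints, it is Schoenberg's quadratic spline approximation \cite{dB01}, and \cite{CW22} applies essentially the same smoothing to the exponentiated vector. The effect of scaling on exponential concavity is familiar from online learning \cite{HAK07}. Restoring a shape constraint by a small convex combination is also a known device. M\'erigot and Oudet \cite[proof of Theorem 2.5]{MO14} mix with a strictly convex quadratic, whereas we mix with the zero function.

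Section \ref{sec:portfolios} introduces the portfolios and their generating functions. Section \ref{sec:problem} states the optimization problem and a perturbation estimate. The construction, the main theorem and an example on sharpness are in Section \ref{sec:discretization}, and Section \ref{sec:conclusion} lists two remaining questions. No result from the works cited above is used in the proofs.

\section{Rank-based portfolios}\label{sec:portfolios}

\subsection{Relative return and diversity}
We use the set-up of \cite{CW22}. Fix $n\ge2$, let $\Delta_n$ be the open unit simplex in $\mathbb{R}^n$, and let $\Delta_{n,\ge}$ consist of its elements with non-increasing coordinates. One period of market data is a pair $(\mathbf u,\mathbf r)\in\mathcal X:=\Delta_{n,\ge}\times\Delta_n$ of ranked market weights and normalized returns. The weights at the end of the period are $v_k=u_kr_k/(\mathbf u\cdot\mathbf r)$. Since $\mathbf u$ and $\mathbf v$ are probability vectors,
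\begin{equation}\label{eqn:l1}
\sum_{k=1}^n|v_k-u_k|\le2 .
\end{equation}

Let $f:[0,1]\to\mathbb{R}$ be either $C^1$, or continuous and piecewise affine. In the second case $f'$ denotes, at each node, a fixed choice of one-sided derivative. The portfolio generated by $f$ has weights
\[
\boldsymbol\pi_k(\mathbf u)=u_k\Big(1+\frac1nf'(u_k)-\frac1n\sum_{j=1}^nu_jf'(u_j)\Big).
\]
Its gross return relative to the market and its diversity contribution are the functions on $\mathcal X$ given by
\begin{align}
G_f&:=\frac{\boldsymbol\pi(\mathbf u)\cdot\mathbf r}{\mathbf u\cdot\mathbf r}
=1+\frac1n\sum_{k=1}^nf'(u_k)(v_k-u_k),\label{eqn:G}\\
D_f&:=\frac1n\sum_{k=1}^n\big(f(v_k)-f(u_k)\big)
=\frac1n\sum_{k=1}^n\int_{u_k}^{v_k}f'(x)\,\mathrm dx.\label{eqn:D}
\end{align}

\subsection{Smooth generating functions}
Fix $\beta>0$. Let $\Eb$ be the set of $\ell\in C^1([0,1])$ such that $\ell(\frac12)=0$, $e^{\ell}$ is concave, and $\ell$ is $\beta$-smooth, i.e., $\ell'$ is $\beta$-Lipschitz.

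\begin{lemma}\label{lem:class}
Suppose $\ell\in C^1([0,1])$ has a Lipschitz derivative and $\ell(\frac12)=0$. Then $\ell\in\Eb$ if and only if
\begin{equation}\label{eqn:class}
(\ell')^2\le-\ell''\le\beta\quad\text{almost everywhere}.
\end{equation}
In particular, every $\ell\in\Eb$ satisfies $|\ell'|\le\sqrt\beta$ on $[0,1]$.
\end{lemma}

\begin{proof}
The function $(e^{\ell})'$ is Lipschitz, with derivative $(\ell''+(\ell')^2)e^{\ell}$ almost everywhere. So $e^{\ell}$ is concave if and only if the first inequality holds. In that case $\ell''\le0$, and $\beta$-smoothness is equivalent to the second inequality. The last claim follows from \eqref{eqn:class} and the continuity of $\ell'$.
\end{proof}

\begin{lemma}\label{lem:return}
Let $B:=1+2\sqrt\beta/n$. For $\ell\in\Eb$ we have $G_\ell\ge1/B$ on $\mathcal X$.
\end{lemma}

\begin{proof}
Since $e^{\ell}$ lies below its tangents, for $x,y\in[0,1]$ we have
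\[
e^{\ell(y)-\ell(x)}\le1+\ell'(x)(y-x)
\quad\text{and}\quad
e^{\ell(x)-\ell(y)}\le1+\ell'(y)(x-y)\le1+\sqrt\beta\,|y-x|.
\]
Hence $1+\ell'(x)(y-x)\ge(1+\sqrt\beta\,|y-x|)^{-1}$. By \eqref{eqn:G}, the inequality of arithmetic and harmonic means, and \eqref{eqn:l1},
\[
G_\ell\ge\frac1n\sum_{k=1}^n\frac1{1+\sqrt\beta\,|v_k-u_k|}\ge\frac1B.\qedhere
\]
\end{proof}

\section{The optimization problem}\label{sec:problem}

\subsection{The objective}
Fix weights $\eta_0\in\mathbb{R}$ and $\eta_1>0$. For a Borel probability measure $\gamma$ on $\mathcal X$ and $f$ as in Section \ref{sec:portfolios}, put
\[
J(f;\gamma):=\int_{\mathcal X}\big(\eta_0D_f+\eta_1\log G_f\big)\,\mathrm d\gamma,
\]
with the convention $\log t=-\infty$ for $t\le0$. The integrand is bounded above, so the integral is well defined. The following is \cite[Problem 3.2]{CW22} without regularization or constraint set, which is the case covered by \eqref{eqn:CW}.

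\begin{problem}[Rank-based portfolio optimization]\label{prob:continuous}
Find $J(\gamma):=\sup_{\ell\in\Eb}J(\ell;\gamma)$.
\end{problem}

\subsection{Perturbation estimate}
Generating functions with close derivatives have close objective values.

\begin{lemma}\label{lem:perturbation}
Let $\ell\in\Eb$ and let $f$ be continuous and piecewise affine. Suppose $|f'-\ell'|\le\rho$ on $[0,1]$, where $\rho\le n/(4B)$. Then $G_f\ge1/(2B)$ on $\mathcal X$, and for every $\gamma$,
\[
|J(f;\gamma)-J(\ell;\gamma)|\le\frac{2\rho}{n}\big(|\eta_0|+2B\eta_1\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eqn:l1}--\eqref{eqn:D}, both $|D_f-D_\ell|$ and $|G_f-G_\ell|$ are at most $2\rho/n\le1/(2B)$. By Lemma \ref{lem:return}, $G_f$ and $G_\ell$ therefore take values in $[1/(2B),\infty)$, where the logarithm is $2B$-Lipschitz. Now integrate against $\gamma$.
\end{proof}

\section{Discretization}\label{sec:discretization}

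\subsection{The discretized problem}
Let $\mathcal P=\{0=x_1<\dots<x_d=1\}$ be any partition containing $\frac12$. For $\bl\in\mathbb{R}^d$, let $\hl$ be the piecewise affine interpolant of the values $\bl_i$ at the nodes $x_i$. For $1\le i\le d-1$, write
\[
h_i=x_{i+1}-x_i,\qquad m_i=\frac{x_i+x_{i+1}}2,\qquad a_i=\frac{\bl_{i+1}-\bl_i}{h_i}
\]
for the length of the $i$th cell, its midpoint and the slope of $\hl$ on it. Let $\delta=\max_ih_i$ and $\underline\delta=\min_ih_i$. Note that $m_{i+1}-m_i=\frac12(h_i+h_{i+1})\le\delta$. In this notation \cite[Problem 4.1]{CW22}, again without regularization or constraint set, reads as follows.

\begin{problem}[Discretized problem]\label{prob:discrete}
Maximize $\hat J(\bl;\gamma):=J(\hl;\gamma)$ over the vectors $\bl\in\mathbb{R}^d$ such that $\hl(\frac12)=0$ and
\begin{align}
\frac{e^{\bl_{i+2}}-e^{\bl_{i+1}}}{h_{i+1}}&\le\frac{e^{\bl_{i+1}}-e^{\bl_i}}{h_i},&&1\le i\le d-2,\label{eqn:concave}\\
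a_i-a_{i+1}&\le\beta(m_{i+1}-m_i),&&1\le i\le d-2,\label{eqn:smooth}\\
\max\{a_1^2,a_{d-1}^2\}&\le\beta.\label{eqn:endpoint}
\end{align}
We call such vectors feasible.
\end{problem}

\subsection{The discretization error}
We first pass from functions to vectors, and then from vectors to functions. Both estimates are proved on closed cells, so they hold for either choice of $\hl'$ at the nodes.

\begin{lemma}\label{lem:sampling}
If $\ell\in\Eb$, then $\bl=(\ell(x_i))_{i=1}^d$ is feasible and $|\ell'-\hl'|\le\beta\delta$ on $[0,1]$.
\end{lemma}

\begin{proof}
We have $\hl(\frac12)=\ell(\frac12)=0$, and \eqref{eqn:concave} holds because $e^{\ell}$ is concave. The formula $a_i=\int_0^1\ell'(x_i+th_i)\,\mathrm dt$ gives \eqref{eqn:endpoint} by Lemma \ref{lem:class}. Since $\ell'$ is $\beta$-Lipschitz, it also gives $|\ell'(x)-a_i|\le\beta\delta$ for $x\in[x_i,x_{i+1}]$, and
\[
a_i-a_{i+1}\le\beta\int_0^1\big((x_{i+1}+th_{i+1})-(x_i+th_i)\big)\,\mathrm dt=\beta(m_{i+1}-m_i).\qedhere
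\]
\end{proof}

\begin{proposition}\label{prop:construction}
If $\bl$ is feasible, then there exists $\ell\in\Eb$ such that $|\ell'-\hl'|\le4\beta\delta$ on $[0,1]$.
\end{proposition}

\begin{proof}
Put $\epsilon=\sqrt\beta\,\delta$ and $\theta=e^{-3\epsilon}$.

\smallskip
\emph{Step 1: the slopes.} Let $\psi(z)=e^z-1-z\ge0$. After division by $e^{\bl_{i+1}}$, the constraint \eqref{eqn:concave} becomes
\begin{equation}\label{eqn:psi}
a_i-a_{i+1}\ge\frac{\psi(-h_ia_i)}{h_i}+\frac{\psi(h_{i+1}a_{i+1})}{h_{i+1}}.
\end{equation}
Thus the slopes are non-increasing, and \eqref{eqn:endpoint} gives $|a_i|\le\sqrt\beta$ for all $i$. The arguments of $\psi$ in \eqref{eqn:psi} then lie in $[-\epsilon,\epsilon]$, where $\psi(z)\ge\frac12e^{-\epsilon}z^2$ by Taylor's theorem. Hence $a_i-a_{i+1}\ge\frac12e^{-\epsilon}(h_ia_i^2+h_{i+1}a_{i+1}^2)$. Together with \eqref{eqn:smooth}, this yields
\begin{equation}\label{eqn:kappa}
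e^{-\epsilon}\min\{a_i^2,a_{i+1}^2\}\le\kappa_i\le\beta,
\qquad\text{where }\kappa_i:=\frac{a_i-a_{i+1}}{m_{i+1}-m_i}.
\end{equation}

\smallskip
\emph{Step 2: interpolation.} Let $g$ be the continuous function on $[0,1]$ which satisfies $g(m_i)=a_i$ for all $i$, is affine between consecutive midpoints, and has slope $-\beta$ on $[0,m_1]$ and $[m_{d-1},1]$. On $(m_i,m_{i+1})$ we have $-g'=\kappa_i$ and, by \eqref{eqn:kappa},
\begin{align*}
g^2\le\max\{a_i^2,a_{i+1}^2\}
&=\min\{a_i^2,a_{i+1}^2\}+|a_i+a_{i+1}|\,(a_i-a_{i+1})\\
&\le e^{\epsilon}\kappa_i+2\sqrt\beta\,\delta\kappa_i
=(e^{\epsilon}+2\epsilon)\kappa_i\le e^{3\epsilon}\kappa_i .
\end{align*}
On the two end intervals we have $-g'=\beta$ and
\[
g^2\le\big(\sqrt\beta+\beta\delta/2\big)^2=(1+\epsilon/2)^2\beta\le e^{3\epsilon}\beta .
\]
Therefore, except at the midpoints,
\begin{equation}\label{eqn:g}
\theta g^2\le-g'\le\beta .
\end{equation}
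In particular, $g$ is $\beta$-Lipschitz.

\smallskip
\emph{Step 3: scaling.} Define
\[
\ell(x)=\theta\int_{1/2}^xg(t)\,\mathrm dt .
\]
Multiplying \eqref{eqn:g} by $\theta$ gives $(\ell')^2\le-\ell''\le\theta\beta\le\beta$ almost everywhere, so $\ell\in\Eb$ by Lemma \ref{lem:class}. Finally, for $x\in[x_i,x_{i+1}]$,
\[
|\ell'(x)-a_i|\le\theta|g(x)-g(m_i)|+(1-\theta)|a_i|
\le\frac{\beta\delta}2+3\epsilon\sqrt\beta\le4\beta\delta.\qedhere
\]
\end{proof}

The main theorem follows by applying Lemma \ref{lem:perturbation} once in each direction.

\begin{theorem}\label{thm:main}
With $B=1+2\sqrt\beta/n$, set
\[
\delta_0=\frac{n}{16\beta B},\qquad K=\frac{8\beta}{n}\big(|\eta_0|+2B\eta_1\big).
\]
Let $\gamma$ be a Borel probability measure on $\mathcal X$, and let $\mathcal P$ be a partition containing $\frac12$ with mesh size $\delta\le\delta_0$. Then Problem \ref{prob:discrete} has an optimizer, and every optimizer $\bl^*$ satisfies
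\[
|J(\gamma)-\hat J(\bl^*;\gamma)|\le K\delta .
\]
\end{theorem}

\begin{proof}
Since $\delta\le\delta_0$, we may use Lemma \ref{lem:perturbation} with $\rho=4\beta\delta$. Let $\bl$ be feasible, and let $\ell\in\Eb$ be given by Proposition \ref{prop:construction}. Then $G_{\hl}\ge1/(2B)$ and
\begin{equation}\label{eqn:upper}
\hat J(\bl;\gamma)\le J(\ell;\gamma)+K\delta\le J(\gamma)+K\delta .
\end{equation}
The feasible set contains $0$, is closed, and is bounded because $\hl(\frac12)=0$ and $|a_i|\le\sqrt\beta$. On this set $\hat J(\cdot\,;\gamma)$ is continuous, by the lower bound on $G_{\hl}$ and bounded convergence. So an optimizer $\bl^*$ exists.

Conversely, let $\ell\in\Eb$ be arbitrary, and let $\bl$ be the feasible vector of Lemma \ref{lem:sampling}. Then
\[
J(\ell;\gamma)\le\hat J(\bl;\gamma)+K\delta\le\hat J(\bl^*;\gamma)+K\delta .
\]
Taking the supremum over $\ell$, and using \eqref{eqn:upper} for $\bl^*$, proves the theorem.
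\end{proof}

\begin{remark}[The original statement]
Theorem \ref{thm:main} contains \eqref{eqn:CW}. Indeed, if $\delta-\underline\delta\le M\underline\delta^3$ and $0<\alpha<1$, then $\underline\delta\le1$ gives
\[
\delta\le(1+M)\underline\delta\le(1+M)\underline\delta^{\alpha}.
\]
So \eqref{eqn:CW} holds with $K'=(1+M)K$ and $\delta_{0,\alpha}=\delta_0/(1+M)$. The dependence of the constant on $(\eta_0,\eta_1)$ is left implicit in \cite{CW22}. It cannot be avoided, since multiplying both weights by $c>0$ multiplies the error by $c$.
\end{remark}

\subsection{Sharpness of the rate}
The error can be of exact order $\delta$, even for a fixed measure and uniform partitions.

\begin{example}
Take $n=2$, $\beta=1$, $\eta_0=0$ and $\eta_1=1$. Let $\gamma$ be the point mass at $\mathbf u=(\frac23,\frac13)$, $\mathbf r=(\frac15,\frac45)$. Then $\mathbf v=(\frac13,\frac23)$ and
\[
G_f=1+\tfrac16\big(f'(\tfrac13)-f'(\tfrac23)\big).
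\]
For $\ell\in\mathcal E_1$ we have $\ell'(\frac13)-\ell'(\frac23)\le\frac13$. Equality holds for $q(x)=-\frac12(x-\frac12)^2$, which belongs to $\mathcal E_1$ by Lemma \ref{lem:class}. Thus $J(\gamma)=\log\frac{19}{18}$.

Now consider the uniform partition with $\delta=1/(6j+2)$, where $j$ is a positive integer. The points $\frac13$ and $\frac23$ are interior to the cells with midpoints $\frac13-\frac\delta6$ and $\frac23+\frac\delta6$. Summing \eqref{eqn:smooth} between these cells gives $\hl'(\frac13)-\hl'(\frac23)\le\frac13(1+\delta)$ for every feasible $\bl$. Equality holds for the feasible vector $(q(x_i))_i$, whose slopes are $a_i=\frac12-m_i$. Hence $\hat J(\bl^*;\gamma)=\log\frac{19+\delta}{18}$, and
\[
\hat J(\bl^*;\gamma)-J(\gamma)=\log\Big(1+\frac{\delta}{19}\Big).
\]
\end{example}

\section{Conclusion}\label{sec:conclusion}
One interpolation and one scaling turn a feasible vector into a feasible generating function. For Problems \ref{prob:continuous} and \ref{prob:discrete} this gives a first order error bound on all sufficiently fine partitions containing $\frac12$. We close with two questions which we have not addressed.
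\begin{enumerate}
\item[(i)] Like \cite[Theorem 4.7]{CW22}, our theorem allows no additional constraint set. Can the construction be adapted to the condition that $x\ell'(x)$ be non-decreasing, which is used in \cite{CW22} to obtain monotone portfolio weights?
\item[(ii)] For the large values of $\beta$ in the empirical study of \cite{CW22}, the threshold $\delta_0$ is very small. Is there a bound in terms of the local mesh size near the market weights that $\gamma$ actually charges?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{CW22}
S.~Campbell and T.-K.~L. Wong.
Functional portfolio optimization in stochastic portfolio theory.
\emph{SIAM J. Financial Math.}, 13, 2022.
Numbering refers to arXiv:2103.10925, version of October 2021.

\bibitem{CSW19}
C.~Cuchiero, W.~Schachermayer, and T.-K.~L. Wong.
Cover's universal portfolio, stochastic portfolio theory, and the num\'eraire portfolio.
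\emph{Math. Finance}, 29, 2019. arXiv:1611.09631.

\bibitem{dB01}
C.~de~Boor.
\emph{A Practical Guide to Splines}.
Springer, revised edition, 2001.

\bibitem{F02}
E.~R. Fernholz.
\emph{Stochastic Portfolio Theory}.
Springer, 2002.

\bibitem{HAK07}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Mach. Learn.}, 69, 2007.

\bibitem{IL22}
D.~Itkin and M.~Larsson.
Robust asymptotic growth in stochastic portfolio theory under long-only constraints.
\emph{Math. Finance}, 32, 2022. arXiv:2009.08533.

\bibitem{MO14}
Q.~M\'erigot and \'E.~Oudet.
Handling convexity-like constraints in variational problems.
\emph{SIAM J. Numer. Anal.}, 52, 2014.
Numbering refers to arXiv:1403.2340.

\bibitem{PW16}
S.~Pal and T.-K.~L. Wong.
The geometry of relative arbitrage.
\emph{Math. Financ. Econ.}, 10, 2016.

\bibitem{W15}
T.-K.~L. Wong.
Optimization of relative arbitrage.
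\emph{Ann. Finance}, 11, 2015. arXiv:1407.8300.

\end{thebibliography}

\end{document}
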